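# Federation Without Amplification: Optimal Bounds on the Federation Gap in Function-Space Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedQHD (Hou et al., 2026), each client fits its own linear Q-function to a teacher observed on $m$ anchor states. The main theorem of that work bounds the resulting *federation gap* by a multiple of the encoder heterogeneity plus a shrinkage term. For full-rank anchors and no shrinkage, the multiplier is at least $1+\sqrt{D_i}$ for a client with $D_i$ features, and it diverges as the anchors become ill-conditioned. We show that the optimal multiplier is **one**, and that a closed-form rule weighted by the common kernel achieves it. With i.i.d. anchors from any distribution, multiplier one holds outside a set of states of expected mass at most $(2D_i-1)/(m+1)$. With $4D_i-1$ well-chosen anchors, it holds at every state, up to an arbitrarily small loss on infinite state spaces. Neither result needs a conditioning assumption. We also determine the optimal multiplier within a factor $1+\sqrt2$ for every $m\ge D_i$. Finally, the original unweighted rule approaches multiplier one with $O(D_i^2)$ anchors from a suitable distribution.

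## 1 Introduction

Agents that learn on separate devices may represent their value functions with different features. They cannot average parameters, but they can average predictions. FedQHD [9] averages Q-values on a list of anchor states, and each client converts the average into its own parameters by ridge regression.

The accuracy of this step is measured by the federation gap $\Delta_i$, the difference between client $i$'s oracle Q-function and the compiled one. Theorem 2 of [9] states that

$$
|\Delta_i(s,a)|\le \bar h_i+\sqrt{\frac{m}{\gamma_i+\lambda}}\,\bar h_i+\frac{\lambda}{\gamma_i+\lambda}\|\hat W_i\|_F . \tag{1}
$$

Here $\bar h_i$ measures heterogeneity, $\gamma_i$ is the least positive eigenvalue of the anchor Gram matrix, $\lambda$ is the ridge parameter, and $\hat W_i$ is the oracle readout.

This bound has two limitations. First, the features in [9] have norm at most one, so full-rank anchors satisfy $\gamma_i\le m/D_i$. At $\lambda=0$ the multiplier of $\bar h_i$ is therefore at least $1+\sqrt{D_i}$, however many anchors are used. Raising $\lambda$ until the square root equals a constant $C$ makes the shrinkage coefficient at least $1-C^2/D_i$. Second, (1) needs a rank condition and can fail without one (Remark 1).

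We address both limitations by replacing $\lambda I$ in the ridge formula with $\lambda K$, where $K$ is the anchor matrix of the common kernel assumed in [9]. Our bounds use a heterogeneity $h_i\le\bar h_i$.

Our contributions are:

- **The exact multiplier for given anchors.** We identify the best multiplier of $h_i$ that any rule can guarantee at each state, and attain it in closed form (Theorem 1).
- **No amplification with random anchors.** For every anchor distribution, $|\Delta_i|\le h_i$ outside a set of mass $O(D_i/m)$, and this order is optimal (Theorem 2).
- **No amplification at any state with $4D_i-1$ anchors.** We give upper and lower bounds for every budget $m\ge D_i$. They coincide for $m\ge4D_i-1$ (Theorem 3).
- **A dimension-free bound for the original rule.** A suitable anchor distribution brings its multiplier arbitrarily close to one (Theorem 4).

## 2 Related Work

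**Misspecified linear prediction.** When the model error is only bounded in the uniform norm, least squares on an optimal design amplifies it by $O(\sqrt D)$ in dimension $D$ [10, 12]. Krieg et al. [11] achieve this with $2D$ points and show that the order is sharp for $O(D)$ points. Chkifa et al. [5] improve the constants. Maran and Szepesvári [13] study amplification under random design through Lebesgue constants.

**Sampling in kernel spaces.** The closest earlier result is due to Neumayer and Ullrich [15]. For every bounded kernel, they bound the $m$-th uniform sampling width by $(m+1)/(m+1-D)$ times the $D$-th Gelfand width. Their theorem implies the multiplier $2+D/(m+1-D)$ for our problem (Remark 3). This is dimension-free under constant oversampling, but it exceeds two for every $m$ and requires optimized points.

**Volumetric spanners and correlated designs.** For the identity kernel, anchors with multiplier one form a volumetric spanner. Spanners of size $O(D)$ were constructed by Hazan, Karnin and Meka [7] and improved by Bhaskara, Mahabadi and Vakilian [4]. For a general kernel, the spanner property only guarantees multiplier $\sqrt m$. Optimality conditions and relaxations for designs with correlated errors appear in [6, 16].

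**Positioning of this work.** Our compilation rule is classical generalized least squares [2, 17]. The contribution is the guarantee of multiplier one for *every* bounded kernel, which we believe is new for both random and chosen anchors. The proofs borrow three ideas: the virtual-noise relaxation [16], the barrier method [3, 18, 19], and the conversion of leave-one-out bounds into high-probability bounds [1].

| Result | Anchors | Multiplier at $\lambda=0$ |
|---|---|---|
| Hou et al. [9] | $m$, full rank | $1+\sqrt{m/\gamma_i}\ge1+\sqrt D$ |
| From [11] | $2D$, chosen | $O(\sqrt D)$ |
| From [15] | $m\ge D$, chosen | $2+D/(m+1-D)+\varepsilon$ |
| Theorem 2 | $m$, i.i.d. from any law | $1$, outside expected mass $\frac{2D-1}{m+1}$ |
| Theorem 3 | $4D-1$, chosen | $1+\varepsilon$ at every state |

## 3 Preliminaries

### 3.1 Kernels and anchors

Let $\mathcal S$ be the state space and $\mathcal A$ a finite action set. Let $\kappa$ be a real positive semidefinite kernel on $\mathcal S$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For an anchor list $S=(s_1,\dots,s_m)$, put
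$$K=[\kappa(s_\ell,s_j)]_{\ell,j},\qquad g_S=(g(s_\ell))_\ell,\qquad |c|_K=(c^\top Kc)^{1/2}.$$
The reproducing property gives

$$
|c^\top g_S|\le |c|_K\,\|g\|_{\mathcal H}\qquad(c\in\mathbb R^m,\ g\in\mathcal H). \tag{2}
$$

We write $|\cdot|$ for the Euclidean norm and $M^+$ for the pseudoinverse.

### 3.2 Standard tools

**(T1) Variational inequality.** If $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and $\psi:\Omega\to\mathbb R^n$ is continuous, then some $\omega\in\Omega$ satisfies $\langle\psi(\omega),\omega'-\omega\rangle\le0$ for all $\omega'\in\Omega$. This is Brouwer's theorem applied to $\omega\mapsto\operatorname{proj}_\Omega(\omega+\psi(\omega))$.

**(T2) Kiefer–Wolfowitz [10].** A finite spanning family $(u_s)$ in $\mathbb R^D$ carries a probability measure $\mu_0$ with $u_s^\top(\mathbb E_{\mu_0}uu^\top)^{-1}u_s\le D$ for all $s$.

**(T3) McDiarmid [14].** Suppose a function of $m$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $b\sqrt{m\ln(1/\delta)/2}$ with probability at most $\delta$.

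## 4 Problem Formulation

**Clients.** Client $i\in\{1,\dots,N\}$ has an encoder $\Phi_i:\mathcal S\to\mathbb R^{D_i}$ with linearly independent coordinate functions. Their span is $\mathcal F_i$. A readout $W$ with columns $w_a$ defines $Q_i(s,a;W)=\Phi_i(s)^\top w_a$. Complex encoders reduce to this case by taking real and imaginary parts, which at most doubles $D_i$.

**Federation gap.** Let $\hat Q_i=Q_i(\cdot,\cdot;\hat W_i)$ be the client's oracle and $Q^{\rm glob}$ the teacher. The client receives the teacher's anchor values $Q^{\rm glob}_{\rm ref}\in\mathbb R^{m\times|\mathcal A|}$ and computes a readout $W_i^{\rm glob}$. Define

$$
\Delta_i(s,a)=\hat Q_i(s,a)-Q_i(s,a;W_i^{\rm glob}),\qquad
h_i=\max_a\|Q^{\rm glob}(\cdot,a)-\hat Q_i(\cdot,a)\|_{\mathcal H}.
$$

For regularized rules we use $h_{i,\lambda}=(h_i^2+\lambda\|\hat W_i\|_F^2)^{1/2}$, so that $h_{i,0}=h_i$.

**The oracle model.** In the proof of (1), $\hat Q_j(\cdot,a)$ is the $\mathcal H$-orthogonal projection of the optimal value function $Q^*(\cdot,a)$ onto $\mathcal F_j$. The teacher is $Q^{\rm glob}=\sum_j\pi_j\hat Q_j$ for a probability vector $\pi$. We call this the *oracle model*. In it,
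$$\bar h_i=\sum_{j\ne i}\pi_j\bigl(2B\sin\theta_{ij}+\varepsilon_i^{\rm rep}+\varepsilon_j^{\rm rep}\bigr),$$
where $B$ bounds $\|Q^*(\cdot,a)\|_{\mathcal H}$, $\theta_{ij}$ is a principal angle, and $\varepsilon_j^{\rm rep}$ bounds $\|Q^*(\cdot,a)-\hat Q_j(\cdot,a)\|_{\mathcal H}$. The triangle inequality gives

$$
h_i\le\sum_{j\ne i}\pi_j(\varepsilon_i^{\rm rep}+\varepsilon_j^{\rm rep})\le\bar h_i .
$$

Our upper bounds hold for any teacher in $\mathcal H$ and any reference readout $\hat W_i$. Our lower bounds hold already in the oracle model.

## 5 Kernel-Weighted Closed-Form Compilation

Let $X_i$ have rows $\Phi_i(s_\ell)^\top$, and let $G_i=X_iX_i^\top$. FedQHD returns $X_i^\top(G_i+\lambda I)^{-1}Q^{\rm glob}_{\rm ref}$. With $T_i=G_i+K$, we use

$$
W_i^{\rm glob}=
\begin{cases}
X_i^\top(G_i+\lambda K)^+\,Q^{\rm glob}_{\rm ref},&\lambda>0,\\[2pt]
(X_i^\top T_i^+X_i)^+X_i^\top T_i^+\,Q^{\rm glob}_{\rm ref},&\lambda=0.
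\end{cases} \tag{3}
$$

If $K$ is invertible and $X_i$ has full column rank, both lines equal $(X_i^\top K^{-1}X_i+\lambda I)^{-1}X_i^\top K^{-1}Q^{\rm glob}_{\rm ref}$.

The rule requires $K$ to be known. Its matrix is computed once, and each round then costs one matrix product. With a shared encoder, full-rank anchors and $\lambda=0$, it returns the weighted average of the readouts. Except in Theorem 4 and the example in Remark 1, $\Delta_i$ refers to rule (3).

## 6 Theoretical Analysis

Like (1), our results concern a single compilation step. They use only the following part of the assumptions of [9].

**Assumption 1 (Common RKHS).** The kernel is measurable and $\kappa(s,s)\le1$ for all $s$. Each $\mathcal F_i$ is contained in $\mathcal H$, and each $Q^{\rm glob}(\cdot,a)$ belongs to $\mathcal H$.

### 6.1 The Exact Amplification Factor

Define
$$
\Lambda_i(s;S)=\min\{|c|_K:\ X_i^\top c=\Phi_i(s)\},
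$$
with value $+\infty$ if no such $c$ exists. This quantity does not depend on the teacher or on the order of the anchors. Adding anchors cannot increase it.

**Lemma 1 (Dual form).**
$$
\Lambda_i(s;S)=\sup\{|f(s)|:\ f\in\mathcal F_i,\ g\in\mathcal H,\ \|g\|_{\mathcal H}\le1,\ f_S=g_S\}. \tag{4}
$$

Thus $\Lambda_i$ measures how large a client function can be while looking like a unit perturbation on the anchors.

**Theorem 1 (Pointwise optimal compilation).** Under Assumption 1, fix $S$ and $s$.

(a) If $\Lambda_i(s;S)<\infty$, then for all $a$ and all $\lambda\ge0$,
$$|\Delta_i(s,a)|\le\Lambda_i(s;S)\,h_{i,\lambda}.$$

(b) Suppose $\dim\mathcal H>m+D_i$ and $0\le L<\Lambda_i(s;S)$. Consider any rule, linear or not, that uses the anchor labels and knows the kernel, encoders and weights. There is a two-client instance of the oracle model in which its gap at $s$ exceeds $Lh_i$.

*Proof.* See Appendix A, which also proves Lemma 1.

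**Remark 1 (Comparison with (1)).** Suppose $|\Phi_i(s)|\le1$ and $\Phi_i(s)$ lies in the row space of $X_i$. Taking $c=(X_i^\top)^+\Phi_i(s)$ and using $\|K\|\le m$ gives $\Lambda_i(s;S)\le\sqrt{m/\gamma_i}$. So at $\lambda=0$, the whole bound in (a) is at most the middle term of (1).

Outside the row space, (1) can fail. Take two states, the identity kernel, one action, $Q^*\equiv1$, a single anchor, and $\Phi_j(s)=e_s$ for all clients. The right side of (1) is $\sqrt2\lambda/(1+\lambda)$, while the ridge gap at the unobserved state is $1$.

### 6.2 Random Anchors

Call $E_i(S)=\{s:\Lambda_i(s;S)>1\}$ the *exceptional set*. Its size is controlled by a deterministic counting bound.

**Lemma 2 (Leave-one-out bound).** In any finite list of states, at most $2D_i-1$ entries are exceptional for the list formed by the other entries.

**Theorem 2 (Distribution-free federation gap bound).** Under Assumption 1, draw $m\ge1$ anchors i.i.d. from any distribution $\nu$. Simultaneously for all teachers, actions and $\lambda\ge0$,
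$$|\Delta_i(s,a)|\le h_{i,\lambda}\qquad\text{for all }s\notin E_i(S).$$
The exceptional set satisfies
$$
\mathbb E\,\nu(E_i(S))\le\frac{2D_i-1}{m+1},
$$
and, with probability at least $1-\delta$,
$$
\nu(E_i(S))\le\frac{8\,(D_i+\ln(1/\delta))}{m}.
$$

*Proof.* See Appendix B, which also proves Lemma 2.

Replacing $\delta$ by $\delta/N$ covers all clients with the same anchors.

**Remark 2 (The order is optimal).** Let $m\ge D$ and use the identity kernel. Give $D$ states indicator features and mass $1/(m+1)$ each, and put the remaining mass on a state with zero features. Each of the $D$ states is missed with probability at least $1/e$, and then $\Lambda_i=\infty$ there. The expected exceptional mass is at least $D/(e(m+1))$.

Membership in $E_i(S)$ can be tested without labels. This allows a halving scheme like the one used for spanners in [7].

**Corollary 1 (Screened rollouts).** In each of $r$ stages, add $4D_i-3$ anchors drawn i.i.d. from $\nu$ conditioned on the current exceptional set, stopping if that set is null. The final exceptional set has expected mass at most $2^{-r}$. If $\nu$ is uniform on $n$ states and $r\ge\log_2(n/\delta)$, none of them is exceptional with probability at least $1-\delta$.

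*Proof.* Apply Theorem 2 to the conditional distribution and use monotonicity. Each stage multiplies the expected mass by at most $(2D_i-1)/(4D_i-2)=1/2$. The last claim follows from Markov's inequality. ∎

### 6.3 The Optimal Uniform Bound

We now remove the exceptional set with a number of anchors that does not depend on the state space. For $m\ge D$, put
$$
L(m,D)=\max\Bigl\{1,\ \frac{\sqrt D}{\sqrt{m+1}-\sqrt D}\Bigr\}.
$$

**Theorem 3 (Uniform federation gap bound).**

(a) Under Assumption 1, let $m\ge D_i$ and $\varepsilon>0$. There is a set $S$ of at most $m$ anchors, independent of the teacher, with $\sup_s\Lambda_i(s;S)\le L(m,D_i)+\varepsilon$. In particular, $4D_i-1$ anchors give
$$
|\Delta_i(s,a)|\le(1+\varepsilon)\,h_{i,\lambda}\qquad\text{for all }s,\ a\text{ and }\lambda\ge0 .
$$
If $\mathcal S$ is finite, one may take $\varepsilon=0$.

(b) For all $m\ge D\ge1$ and $\varepsilon>0$, there are a kernel and a $D$-dimensional client class satisfying Assumption 1, with $\dim\mathcal H=\infty$, such that every list of at most $m$ anchors has
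$$
\sup_s\Lambda_i(s;S)\ge\max\Bigl\{1,\frac{D}{m+1-D}\Bigr\}-\varepsilon .
$$

*Proof.* See Appendix C.

By Theorem 1(b), the lower bound applies to every compilation rule. Hence the minimax multiplier of $h_i$ is **exactly one for $m\ge4D-1$**, and it exceeds one for $m\le2D-2$. For every $m\ge D$, the ratio of the two bounds is at most $1+\sqrt2$. Indeed, with $x=\sqrt{(m+1)/D}$, the ratio is $x+1$ for $x\le\sqrt2$ and $1/(x-1)$ for $\sqrt2\le x\le2$.

**Remark 3 (Comparison with [15]).** Theorem 2.1 of [15] implies the following. If finitely many vectors of a Hilbert space lie within distance one of a $D$-dimensional subspace, then they all lie within $\rho=(m+1)/(m+1-D)$ of the span of at most $m$ of them.

For finite $\mathcal S$, apply this to the vectors $(t\Phi_i(s),\kappa(\cdot,s))$. For $f=\Phi_i^\top w$ and $g$ as in (4), it gives $|f(s)-g(s)|\le\rho\,(1+|w|^2/t^2)^{1/2}$. Some anchor set recurs as $t\to\infty$, and for that set $\Lambda_i\le1+\rho=2+D/(m+1-D)$. Step 1 of Appendix C extends this to general $\mathcal S$ at a loss of $\varepsilon$.

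This bound is the better one when $m+1$ is below about $1.64D$. Theorem 3 is better above that point.

**Corollary 2 (One anchor set for all clients).** Let $d=\dim(\mathcal F_1+\dots+\mathcal F_N)$. For every $\varepsilon>0$, some set of at most $4d-1$ anchors gives $|\Delta_i(s,a)|\le(1+\varepsilon)h_{i,\lambda}$ for all $i,s,a$.

*Proof.* Apply Theorem 3(a) to the sum space. By (4), passing to a subspace cannot increase $\Lambda$. ∎

The order $d$ is necessary in general. If the clients' features have disjoint supports, $d$ anchors are needed just to make every $\Lambda_i$ finite.

### 6.4 The Original Unweighted Rule

Clients can also keep the FedQHD rule, provided the kernel is used to choose the anchor distribution.

**Theorem 4 (Unweighted compilation).** Under Assumption 1, fix a client $i$ and $0<\eta\le1/2$. There is a finitely supported distribution $\nu$, independent of the teacher, with the following property. Draw
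$$m\ge27\,\eta^{-4}D_i^2\,(1+\ln(1/\delta))$$
anchors i.i.d. from $\nu$. With probability at least $1-\delta$, the matrix $X_i$ has full column rank, and the readout $(X_i^\top X_i)^{-1}X_i^\top Q^{\rm glob}_{\rm ref}$ satisfies
$$|\Delta_i(s,a)|\le(1+3\eta)\,h_i$$
for all states, actions and teachers.

*Proof.* See Appendix D.

For the same rule and the same anchors, the right side of (1) is at least $(1+\sqrt{D_i})\bar h_i$.

## 7 Conclusion

Compiling a federated teacher need not amplify encoder heterogeneity. A kernel-weighted closed form has multiplier one on all but an $O(D_i/m)$ fraction of states under any i.i.d. anchor law. With $4D_i-1$ chosen anchors, the minimax multiplier over all states is exactly one.

The smallest budget with this property lies between $2D_i-1$ and $4D_i-1$, and we do not determine it. Theorems 3 and 4 use a fixed-point theorem and are existence results, while Corollary 1 is an explicit procedure with a logarithmic overhead. We report no experiments and do not analyze the online training dynamics.

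---

Throughout the appendices we drop the client index.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### Step 1: The optimal coefficients

Let $C=X^\top T^+X$. The matrix $T^+$ is positive definite on $\operatorname{col}(T)$, which contains $\operatorname{col}(X)$. Hence $\ker C=\ker X$ and $\operatorname{col}(C)=\operatorname{col}(X^\top)$.

For $\Phi(s)\in\operatorname{col}(X^\top)$, define $c(s)=T^+XC^+\Phi(s)$. Then

$$
X^\top c(s)=\Phi(s),\qquad Kc(s)=XC^+\Phi(s)-XX^\top c(s)\in\operatorname{col}(X). \tag{5}
$$

So $c(s)$ is feasible and $K$-orthogonal to $\ker X^\top$. It follows that $|c(s)|_K=\Lambda(s;S)$.

### Step 2: Duality

Suppose $\Phi(s)\notin\operatorname{col}(X^\top)$. Then some $w\in\ker X$ has $\Phi(s)^\top w\ne0$. Taking $g=0$ and multiples of $f=\Phi^\top w$ shows that both sides of (4) are infinite.

Otherwise let $c=c(s)$. Every admissible pair in (4) satisfies $|f(s)|=|c^\top f_S|=|c^\top g_S|\le|c|_K$ by (2).

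For the reverse inequality, use (5) to write $Kc=Xw$. Put $f=\Phi^\top w$ and $g=\sum_\ell c_\ell\kappa(\cdot,s_\ell)$. Then $f_S=g_S$, $\|g\|_{\mathcal H}=|c|_K$ and $f(s)=c^\top Xw=|c|_K^2$. Dividing by $|c|_K$, when it is nonzero, proves Lemma 1.

### Step 3: The upper bound

Fix $a$ and let $g=Q^{\rm glob}(\cdot,a)-\hat Q(\cdot,a)$. The labels are $X\hat w_a+g_S$. A rule that predicts at $s$ with coefficients $c$ has

$$
\Delta(s,a)=(\Phi(s)-X^\top c)^\top\hat w_a-c^\top g_S. \tag{6}
$$

For $\lambda=0$, rule (3) uses $c=c(s)$, and the claim follows from (2) and Step 1.

For $\lambda>0$, it uses $c=(G+\lambda K)^+X\Phi(s)$. Since $\operatorname{col}(X)\subseteq\operatorname{col}(G+\lambda K)$, this vector solves the normal equations of the convex function
$$J(c)=\lambda^{-1}|\Phi(s)-X^\top c|^2+|c|_K^2 .$$
Thus $J(c)\le J(c(s))=\Lambda(s;S)^2$. By (2), (6) and Cauchy–Schwarz,
$$|\Delta(s,a)|^2\le J(c)\,\bigl(\lambda|\hat w_a|^2+\|g\|_{\mathcal H}^2\bigr),$$
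which proves (a).

### Step 4: The lower bound

Let $\mathcal H_S$ be the space of functions in $\mathcal H$ that vanish on $S$. By Lemma 1, there are $f\in\mathcal F$ and $q\in\mathcal H_S$ with $|f(s)|>L\|f-q\|_{\mathcal H}$. Since $\dim\mathcal H_S>D$, a small perturbation within $\mathcal H_S$ makes $q\notin\mathcal F$ and preserves this inequality.

Let $e=2q-f$, so $e\notin\mathcal F$. Give a second client the class $\operatorname{span}\{e\}$ and use equal weights. With $\Pi$ the orthogonal projection onto $\mathcal F$, set
$$Q^*=f+t(I-\Pi)e,$$
where $t$ is chosen so that $\langle Q^*,e\rangle_{\mathcal H}=\|e\|_{\mathcal H}^2$. This is the optimal value function of a one-action MDP with absorbing states, discount $\gamma$ and reward $(1-\gamma)Q^*$.

The two oracles are $f$ and $e$, so the teacher is $q$ and $h=\|q-f\|_{\mathcal H}$. The instances $Q^*$ and $-Q^*$ both produce zero anchor labels, and their oracle values at $s$ are $\pm f(s)$. Any rule errs by at least $|f(s)|>Lh$ on one of them. ∎

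## Appendix B: Proofs of Lemma 2 and Theorem 2

### Step 1: Counting exceptional entries

Delete all entries that are not exceptional for the others. By monotonicity, each of the $n$ remaining entries is still exceptional for the other remaining entries. Assume $n\ge1$, and apply Step 1 of Appendix A to this shorter list.

The matrix $P=XC^+X^\top T^+$ has rows $c(s_\ell)^\top$, and
$$\operatorname{tr}P=\operatorname{tr}(C^+C)\le D.$$

Suppose $P_{\ell\ell}\le1/2$ for some $\ell$. Put $c=c(s_\ell)$ and $z=e_\ell-c$. Then $X^\top z=0$, so (5) gives $c^\top Kz=0$. Therefore
$$|c|_K^2+|z|_K^2=K_{\ell\ell}\le1 .$$

Let $\rho=P_{\ell\ell}/(1-P_{\ell\ell})$, which lies in $(-1,1]$. The vector $c'=c-\rho z$ has $\ell$-th coordinate zero, and
$$X^\top c'=\Phi(s_\ell),\qquad |c'|_K^2=|c|_K^2+\rho^2|z|_K^2\le1 .$$
So $s_\ell$ is not exceptional for the other entries, a contradiction.

Every diagonal entry of $P$ therefore exceeds $1/2$. Hence $n<2D$, which proves Lemma 2.

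### Step 2: The expectation bound

The gap bound outside $E(S)$ is Theorem 1(a). For an i.i.d. sequence, let
$$S_t=(s_1,\dots,s_t),\qquad R_t=\nu(E(S_t)),\qquad I_t=\mathbf 1\{s_t\in E(S_{t-1})\}.$$
These quantities are measurable by the formula for $c(s)$. Exchangeability and Lemma 2 give
$$\mathbb ER_m=\mathbb EI_{m+1}\le\frac{2D-1}{m+1}.$$

### Step 3: The high-probability bound

We adapt the suffix martingale argument of [1]. Let $J=\{\lfloor m/2\rfloor+1,\dots,m\}$. Then $|J|\ge m/2$ and $\sum_{t\in J}1/t\le1$.

Since $\mathbb E[2^{-I_t}\mid S_{t-1}]=1-R_{t-1}/2\le e^{-R_{t-1}/2}$, we have
$$\mathbb E\prod_{t\in J}2^{-I_t}e^{R_{t-1}/2}\le1 .$$

Next, condition on the unordered multiset $\{s_1,\dots,s_t\}$ and on $s_{t+1},\dots,s_m$. This determines $I_{t+1},\dots,I_m$. By exchangeability and Lemma 2, the conditional mean of $2^{I_t}$ is at most $1+2D/t$. Removing factors in increasing order of $t$ gives
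$$\mathbb E\prod_{t\in J}2^{I_t}\le e^{2D}.$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum_{t\in J}R_{t-1})\le e^D$. The sequence $R_t$ is nonincreasing, so $\mathbb E e^{mR_m/8}\le e^D$. Markov's inequality finishes the proof. ∎

## Appendix C: Proof of Theorem 3

We first find fractional anchor weights by a fixed-point argument. We then convert them into at most $m$ anchors with no loss in the multiplier. The conversion uses the following barrier lemma for indefinite forms, in the style of [3, 18, 19].

For a positive definite quadratic form $A$ and a linear functional $p$, write $\|p\|_A=\sup\{p(z):A(z)\le1\}$.

**Lemma 3 (Selection).** Let $B$ be a quadratic form on a finite-dimensional real space, let $p_1,\dots,p_n$ be linear functionals, and let $m\ge0$ be an integer. Suppose $A=B+\sum_jp_j^2$ is positive definite and
$$\phi:=\sum_j\|p_j\|_A^2<m+1 .$$
Then $B\ge0$ on the common kernel of some family of at most $m$ of the $p_j$.

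*Proof.* We use induction on $m$. Note that $\sum_jp_j^2\le\phi A$. For $m=0$, this gives $B\ge(1-\phi)A\ge0$.

Let $m\ge1$. The form
$$A'=B+\frac m{m+1}\sum_jp_j^2\ \ge\ \Bigl(1-\frac{\phi}{m+1}\Bigr)A$$
is positive definite. Use it as the inner product. Represent $p_j/\sqrt{m+1}$ by a vector $q_j$, and let $Z=\sum_jq_jq_j^\top$ have eigenvalues $z_k\ge0$. If $Z=0$, then $B=A$ and we are done.

Otherwise, $A$ has matrix $I+Z$, so $\sum_kz_k/(1+z_k)=\phi/(m+1)<1$. By Cauchy–Schwarz,

$$
(\operatorname{tr}Z)^2\le\sum_k\frac{z_k}{1+z_k}\sum_kz_k(1+z_k)<\operatorname{tr}Z+\operatorname{tr}Z^2. \tag{7}
$$

We have $\sum_jq_j^\top Zq_j=\operatorname{tr}Z^2$ and $\sum_j|q_j|^2=\operatorname{tr}Z$. So some $q_j\ne0$ satisfies $q_j^\top Zq_j/|q_j|^2\ge\operatorname{tr}Z^2/\operatorname{tr}Z$.

Restrict everything to $\ker p_j=q_j^\perp$, and put $p_k'=\sqrt{m/(m+1)}\,p_k$. Then $B+\sum_k(p_k')^2=A'$. On this subspace, (7) gives
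$$
\sum_k\|p_k'\|_{A'}^2=m\Bigl(\operatorname{tr}Z-\frac{q_j^\top Zq_j}{|q_j|^2}\Bigr)<m .
$$
The induction hypothesis supplies at most $m-1$ further functionals. ∎

### Step 1: Reduction to finitely many states

Functions in $\mathcal F$ are bounded by Assumption 1, and the unit sphere of $(\mathcal F,\|\cdot\|_\infty)$ is compact. Take a fine finite net of this sphere, and for each member choose a state where its absolute value is nearly one. For any $\varepsilon'>0$, this gives a finite set $\mathcal S_0$ with

$$
\|f\|_\infty\le(1+\varepsilon')\max_{s\in\mathcal S_0}|f(s)|\qquad(f\in\mathcal F). \tag{8}
$$

Let $n=|\mathcal S_0|$. For $s\in\mathcal S_0$, put $u_s=\Phi(s)$. These vectors span $\mathbb R^D$ by (8). Let $v_s$ be the coordinate vector of $\kappa(\cdot,s)$ in an orthonormal basis of $\operatorname{span}\{\kappa(\cdot,s'):s'\in\mathcal S_0\}$. Then $v_s^\top v_{s'}=\kappa(s,s')$ and $|v_s|\le1$.

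Fix $L>L(m,D)$. Then $L>1$ and $D(1+1/L)^2<m+1$. Choose $\eta>0$ such that

$$
D(1+1/L)^2+(1+L)n\eta<m+1. \tag{9}
$$

### Step 2: The spectrum of a fractional design

For $\omega\in(0,\infty)^n$, let $U$ have rows $\sqrt{\omega_s}\,u_s^\top$ and let $Y$ have rows $\sqrt{\omega_s}\,v_s^\top$. Define

$$
V=\bigl(U^\top(I+YY^\top)^{-1}U\bigr)^{-1},\qquad t_s=u_s^\top Vu_s,\qquad M=YY^\top-UVU^\top .
$$

These depend continuously on $\omega$. The matrix $V$ is the generalized least-squares covariance when state $s$ carries extra "virtual" noise of variance $1/\omega_s$.

Direct multiplication gives
$$M(I+YY^\top)^{-1}U=-(I+YY^\top)^{-1}U.$$
So $-1$ is an eigenvalue of $M$ with multiplicity at least $D$. The quadratic form of $M$ is nonnegative on $\ker U^\top$, which has codimension $D$. Hence the remaining $n-D$ eigenvalues $\mu_k$ are nonnegative.

Let $\tau=\sum_k\mu_k$. From $M\preceq YY^\top$ and $\operatorname{tr}M=\tau-D=\sum_s\omega_s(|v_s|^2-t_s)$, we obtain

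$$
0\le\tau\le\|\omega\|_1,\qquad \sum_s\omega_st_s\le D-\tau+\|\omega\|_1. \tag{10}
$$

### Step 3: Choosing the weights

Take $R>(D+n\eta L^2)/(L^2-1)$, which implies $R>n\eta$. Apply (T1) to
$$\Omega=\{\omega:\ \omega_s\ge\eta\text{ for all }s,\ \|\omega\|_1\le R\},\qquad \psi_s(\omega)=t_s(\omega)-L^2,$$
and fix the resulting $\omega$. Testing with $\omega'=\eta\mathbf 1$ and using (10) gives
$$
-n\eta L^2\le\langle\psi(\omega),\eta\mathbf 1\rangle\le\langle\psi(\omega),\omega\rangle\le D-\tau-(L^2-1)\|\omega\|_1 .
$$
Thus
$$\tau+(L^2-1)\|\omega\|_1\le D+n\eta L^2 .$$

This has two consequences. First, $\|\omega\|_1<R$. Each coordinate can therefore be increased within $\Omega$, and (T1) forces $\psi_s(\omega)\le0$. Second, since $\tau\le\|\omega\|_1$, the left side is at least $L^2\tau$. We have shown

$$
t_s\le L^2\quad(s\in\mathcal S_0),\qquad \tau\le D/L^2+n\eta. \tag{11}
$$

### Step 4: Selecting the anchors

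Let $\beta=1+L$. On pairs $(x,y)$, define
$$
B(x,y)=|y|^2-x^\top V^{-1}x,\qquad p_s(x,y)=\sqrt{\beta\omega_s}\,(u_s^\top x+v_s^\top y),
$$
and let $A=B+\sum_sp_s^2$.

The form $A$ is positive definite. Indeed, $A(0,y)\ge|y|^2$. For $x\ne0$, since $\beta>1$ and $Ux\ne0$,
$$
\min_y\bigl\{|y|^2+\beta|Ux+Yy|^2\bigr\}=x^\top U^\top(\beta^{-1}I+YY^\top)^{-1}Ux>x^\top V^{-1}x .
$$

Identify the forms with their matrices and let $\Gamma=[\,U\ \ Y\,]$. Then $A=B+\beta\Gamma^\top\Gamma$ and $\Gamma B^{-1}\Gamma^\top=M$. Hence $\Gamma^\top(I+\beta M)=AB^{-1}\Gamma^\top$, and so
$$\Gamma A^{-1}\Gamma^\top(I+\beta M)=M .$$
The matrix $I+\beta M$ is invertible by Step 2. Using (11) and then (9),

$$
\phi=\beta\operatorname{tr}(\Gamma A^{-1}\Gamma^\top)
=\frac{\beta D}{\beta-1}+\sum_k\frac{\beta\mu_k}{1+\beta\mu_k}
\le\frac{\beta D}{\beta-1}+\beta\tau
\le D\Bigl(1+\frac1L\Bigr)^2+(1+L)n\eta<m+1 .
$$

Lemma 3 now gives $S\subseteq\mathcal S_0$ with $|S|\le m$ such that $B\ge0$ wherever $p_s=0$ for all $s\in S$.

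### Step 5: Bounding the amplification

Let $f=\Phi^\top x$ and $g$ be admissible in (4). By the reproducing property, $g(s)=-v_s^\top y$ on $\mathcal S_0$ for some $y$ with $|y|\le1$. Since $f_S=g_S$, we have $p_s(x,y)=0$ for $s\in S$. Hence $x^\top V^{-1}x\le|y|^2\le1$.

By Cauchy–Schwarz and (11), $|f(s)|\le\sqrt{t_s}\le L$ on $\mathcal S_0$. By (8) and Lemma 1,
$$\sup_s\Lambda(s;S)\le(1+\varepsilon')L.$$
Taking $L$ close to $L(m,D)$ and $\varepsilon'$ small proves the bound on $\Lambda$. The gap bound follows from Theorem 1(a) and $L(4D-1,D)=1$.

If $\mathcal S$ is finite, there are finitely many anchor sets. One of them works for all $\varepsilon>0$, and hence for $\varepsilon=0$. This proves (a).

### Step 6: The lower bound

For the bound $1$, take $D$ states with the identity kernel and indicator features. The pair $f=g=e_1$ in (4) gives $\Lambda(1;S)\ge1$ for every $S$.

For the other bound, we adapt the construction in [15, Proposition 3.1]. Let $\mathcal S=\{1,\dots,m+1\}$ and $p=D/(m+1)$. By the Schur–Horn theorem [8], there is an orthogonal projection $P$ on $\mathbb R^{m+1}$ of rank $D$ with all diagonal entries equal to $p$. Let $\mathcal F=\operatorname{col}(P)$. For $\sigma>0$, take the kernel matrix
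$$\frac{I-P+\sigma P}{1-p+\sigma p},$$
which is positive definite with unit diagonal.

Any list of at most $m$ anchors misses some state $\ell$. The functions $f=Pe_\ell$ and $g=-(I-P)e_\ell$ agree away from $\ell$. Moreover,
$$f(\ell)=p,\qquad\|g\|_{\mathcal H}^2=(1-p)(1-p+\sigma p).$$
By (4), $\Lambda(\ell;S)\ge p/\|g\|_{\mathcal H}$. As $\sigma\to0$, this tends to $D/(m+1-D)$.

In both examples, we make $\mathcal H$ infinite-dimensional by adding countably many states with zero features and an identity kernel block. Extending $f$ and $g$ by zero preserves the bounds. ∎

## Appendix D: Proof of Theorem 4

For $0<\eta\le1/2$, we have $(1-\eta)^{-1/2}<1+\eta$. Choose $\varepsilon'>0$ with
$$(1+\varepsilon')\bigl((1-\eta)^{-1/2}+2\eta\bigr)\le1+3\eta .$$
Take $\mathcal S_0$, $u_s$ and $v_s$ as in Step 1 of Appendix C, and take $\mu_0$ from (T2).

### Step 1: The anchor distribution

For a probability vector $\mu$ on $\mathcal S_0$, define
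$$
\nu=(1-\eta)\mu+\eta\mu_0,\qquad \Sigma=\mathbb E_\nu uu^\top,\qquad \Theta=(\mathbb E_\nu vu^\top)\Sigma^{-1},\qquad r_s=v_s-\Theta u_s .
$$
Since $\mathbb E_\nu ru^\top=0$, we have $\mathbb E_\nu|\Theta u|^2\le\mathbb E_\nu|v|^2\le1$.

Apply (T1) on the simplex with $\psi_s(\mu)=|\Theta u_s|^2$. The resulting $\mu$ is supported on maximizers of $|\Theta u_s|^2$. For this $\mu$,
$$(1-\eta)\max_s|\Theta u_s|^2\le\mathbb E_\nu|\Theta u|^2\le1 .$$
In particular, $|r_s|\le1+\sqrt2$.

An invertible change of feature basis does not affect least-squares predictions, so assume $\Sigma=I$. Since $\nu\ge\eta\mu_0$, (T2) gives $|u_s|^2\le b$, where $b=D/\eta$.

### Step 2: Sampling

The pair $\xi_s=(u_su_s^\top,\sqrt b\,r_su_s^\top)$ has mean $(I,0)$ and Frobenius norm at most $3b$. Write its average over the anchors as $(\hat\Sigma,\sqrt b\,Z)$, and let $\zeta$ be the Frobenius distance of this average from $(I,0)$.

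By independence, $\mathbb E\zeta\le3b/\sqrt m$. Changing one anchor changes $\zeta$ by at most $6b/m$. By (T3), with probability at least $1-\delta$,
$$
\zeta\le\frac{3b}{\sqrt m}\bigl(1+\sqrt{2\ln(1/\delta)}\bigr)\le3b\sqrt{\frac{3(1+\ln(1/\delta))}{m}}\le\eta .
$$
On this event, $\hat\Sigma\succeq I/2$ and $\|Z\|\le\eta/\sqrt b$.

### Step 3: The gap

At $s\in\mathcal S_0$, least squares uses the coefficients $c_\ell=u_{s_\ell}^\top\hat\Sigma^{-1}u_s/m$. They satisfy $X^\top c=u_s$, and
$$
|c|_K=\Bigl|\sum_\ell c_\ell v_{s_\ell}\Bigr|=|\Theta u_s+Z\hat\Sigma^{-1}u_s|\le(1-\eta)^{-1/2}+2\eta .
$$
By (2) and (6), $|\Delta(s,a)|\le\bigl((1-\eta)^{-1/2}+2\eta\bigr)h$ on $\mathcal S_0$. Since $\Delta(\cdot,a)\in\mathcal F$, inequality (8) gives $|\Delta(s,a)|\le(1+3\eta)h$ on all of $\mathcal S$. ∎
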